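\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}

\title{A Sharp Threshold on Step Size Growth for the Adaptive Proximal Gradient Method AdaPGNC on Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the adaptive proximal gradient method AdaPGNC of Ye, Ma, Yang and Zhou, applied to a convex composite problem that has a solution and whose smooth term has an $L$-Lipschitz gradient. The method lets its step size grow by a factor of at most $\sqrt{1+\rho_k}$ per iteration, and its existing analysis requires $P=\sum_k\rho_k<\infty$. We determine how far this requirement can be relaxed. There is an explicit constant $c_*\approx 18.295$ such that the iterates converge whenever $\limsup_k k\rho_k<c_*$. If instead $\liminf_k k\rho_k>c_*$, then on some smooth convex function in finite dimension the iterates do not converge and the gradients do not tend to zero. In particular, no constant growth factor greater than one is safe. For summable sequences with uniformly small terms and initial step size $1/L$, we also show that the best constant in the $\CO(1/k)$ rate is exponential in $P$, with exact exponent $2/c_*\approx0.109$. The previous upper bound had exponent $7/2$. The upper bounds rest on a nonconvex piecewise linear Lyapunov function, and the lower bounds on an explicit self-similar trajectory.
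\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in\BR^n}F(x):=f(x)+h(x),
\end{equation}
where $f$ is convex and $L$-smooth (that is, $\nabla f$ is $L$-Lipschitz), $h$ is proper, closed and convex, and the minimum $F_*$ is attained. Adaptive versions of the proximal gradient iteration $x_{k+1}=\mathrm{prox}_{\lambda_kh}(x_k-\lambda_k\nabla f(x_k))$ avoid both line search and knowledge of $L$ by using the estimate
\begin{equation}\label{Lk}
L_k=\frac{\|\nabla f(x_k)-\nabla f(x_{k-1})\|}{\|x_k-x_{k-1}\|}.
\end{equation}

Ye, Ma, Yang and Zhou \cite{ye} proposed such a method, AdaPGNC, for possibly nonconvex $f$. One of its distinctive features is that it allows the full step $1/L_k$ whenever it detects no negative curvature. On a convex problem its step size is therefore
\begin{equation}\label{rule}
\lambda_k=\min\big\{\sqrt{1+\rho_{k-1}}\,\lambda_{k-1},\ 1/L_k\big\},
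\end{equation}
where $\{\rho_k\}$ is a prescribed nonnegative sequence. Assuming $P=\sum_k\rho_k<\infty$, they prove that the gradient mapping tends to zero and that, for convex $f$, the best objective gap is $\CO(1/k)$ \cite[Thms.~1 and 2]{ye}. The constant in this rate grows like $e^{7P/2}$.

Summability restricts adaptivity, because the step size can never exceed $\lambda_0e^{P/2}$ however flat the objective becomes. We ask whether the restriction is needed on convex problems, and whether the exponential dependence on $P$ is real.

\subsection{Existing results on step size growth}

Malitsky and Mishchenko \cite{mm20,mm24} showed that a damped step $\gamma/L_k$ with $\gamma<1$ can be combined with geometric growth; see \cite{latafat} for related composite methods. The Lyapunov function in \cite[Sec.~2.1]{mm24} contains the factor $1/(1-\gamma^2)$, so it says nothing about the undamped rule \eqref{rule}. Summable growth sequences were used before AdaPGNC in \cite{liu,hoai}. More recently, Kagawa and Yamashita \cite{kagawa} enlarged the damped step by a summable correction. Tupitsa \cite{trap} dispensed with a prescribed growth sequence by a different rule, which uses a reserve computed from objective values.

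On the negative side, \cite[Thm.~1]{mm24} shows that $\lambda_k=\gamma/L_k$ with no growth restriction can diverge on a smooth convex function, for every $\gamma\in(0,1]$. Burdakov, Dai and Huang \cite{burdakov} give a strongly convex example on which the unrestricted Barzilai--Borwein method cycles. For \eqref{rule}, these results cover the two extremes, namely summable $\rho_k$ and $\rho_k=+\infty$. We know of no earlier result between them.

\subsection{Summary of contributions}

Define
\begin{equation}\label{nu}
\Phi(\theta)=\frac{2(1-\theta^2)}{1+2\theta},\qquad
\nu=\max_{0<\theta<1}\frac{\ln\Phi(\theta)}{\ln(1/\theta)}\approx0.21864,\qquad
c_*=\frac4\nu\approx18.295.
\end{equation}
For $\rho_k\sim c/k$, we prove that \eqref{rule} converges on every problem \eqref{problem} if $c<c_*$, and fails on some problem with $h\equiv0$ if $c>c_*$. We do not decide the case $c=c_*$. We also prove that, for uniformly small $\rho_k$ and $\lambda_0=1/L$, the exponent $7/2$ above can be replaced by any number greater than $\nu/2$ and by no number less than $\nu/2$. Table~\ref{tab:summary} collects these results.

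\begin{table}[ht]
\centering
\caption{Results for \eqref{rule} on problem \eqref{problem}. In the last two rows, $\lambda_0=1/L$, $R=\|x_0-x_*\|$ for a minimizer $x_*$, and the $\rho_k$ are uniformly small.}\label{tab:summary}
\begin{tabular}{lll}
\toprule
Growth sequence & Conclusion & Reference\\
\midrule
$P<\infty$ & best gap $\CO(e^{7P/2}/k)$ & \cite[Thm.~2]{ye}\\
$\limsup k\rho_k<c_*$ & iterates converge; best gap $o(1/k)$ & Theorem~\ref{thm:conv}\\
$\liminf k\rho_k>c_*$ & iterates and objective values need not converge & Theorem~\ref{thm:fail}\\
$P<\infty$ & best gap $\CO(e^{\beta P/2}LR^2/k)$ for each $\beta>\nu$ & Theorem~\ref{thm:upper}\\
$P<\infty$ & the preceding bound is false for each $\beta<\nu$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation and organization}

Norms are Euclidean, and $[t]_+=\max\{t,0\}$. We write
\[
F_k=F(x_k),\qquad s_k=x_k-x_{k+1},\qquad \theta_k=\frac{\lambda_k}{\lambda_{k-1}},\qquad \Gamma_k=\prod_{i=0}^{k-1}\sqrt{1+\rho_i}.
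\]
The letter $C$ denotes a positive constant that may change from line to line.

Section~\ref{sec:alg} recalls the algorithm and locates the maximum in \eqref{nu}. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} constructs the matching examples. Section~\ref{sec:concl} lists what remains open.

\section{The algorithm and the critical constant}\label{sec:alg}

\begin{assumption}\label{ass}
(i) $f:\BR^n\to\BR$ is convex and $L$-smooth. (ii) $h:\BR^n\to(-\infty,\infty]$ is proper, closed and convex. (iii) $F$ has a minimizer $x_*$.
\end{assumption}

For convex $f$, the lower curvature estimate in \cite[Alg.~1]{ye} is never positive, and that method reduces to Algorithm~\ref{alg}. We drop the summability requirement from its input and set $1/0=+\infty$. If $x_k=x_{k-1}$, then $x_k$ is a minimizer and the method stops. We consider only runs in which this does not happen.

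\begin{algorithm}[ht]
\caption{AdaPGNC \cite{ye} on a convex problem}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0\in\BR^n$, $\lambda_0>0$, and a nonnegative sequence $\{\rho_k\}_{k\ge0}$
\STATE $x_1=\mathrm{prox}_{\lambda_0h}(x_0-\lambda_0\nabla f(x_0))$
\FOR{$k=1,2,\dots$}
\STATE Compute $L_k$ by \eqref{Lk} and $\lambda_k$ by \eqref{rule}
\STATE $x_{k+1}=\mathrm{prox}_{\lambda_kh}(x_k-\lambda_k\nabla f(x_k))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $L_k\le L$, induction gives $\underline\lambda:=\min\{\lambda_0,1/L\}\le\lambda_k\le\lambda_0\Gamma_k$. Consequently,
\begin{equation}\label{totaldrop}
\prod_{i=1}^k\max\{1,1/\theta_i\}\le\lambda_0\Gamma_k/\underline\lambda .
\end{equation}

\begin{proposition}\label{prop:nu}
The maximum in \eqref{nu} is attained at a unique point $\vartheta$, which lies in $(0.117,0.118)$. Moreover, $0.21<\nu<0.22$ and $1.5955<\Phi(\vartheta)=\vartheta^{-\nu}<1.5986$.
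\end{proposition}

\begin{proof}
The function $\kappa(\theta)=-\theta\Phi'(\theta)/\Phi(\theta)=\frac{2\theta^2}{1-\theta^2}+\frac{2\theta}{1+2\theta}$ is increasing. The derivative of the ratio in \eqref{nu} has the sign of $\psi(\theta)=\ln\Phi(\theta)-\kappa(\theta)\ln(1/\theta)$, and $\psi'(\theta)=-\kappa'(\theta)\ln(1/\theta)<0$. Direct evaluation gives $\psi(0.117)>0.002$ and $\psi(0.118)<-0.001$. The remaining bounds follow from $\nu=\kappa(\vartheta)$ and the monotonicity of $\kappa$ and $\Phi$.
\end{proof}

\noindent\textbf{Origin of the threshold.} The following informal picture guides the proofs. On an affine piece of the objective, the method can take $k$ steps of squared length at most about $k^{-2}$, while its step size grows to $k^{c/2}$. Afterwards, each reduction of the step size by the factor $\vartheta$ can multiply the squared step length by almost $\Phi(\vartheta)=\vartheta^{-\nu}$. When the step size is back to order $1/L$, the squared step length is about $k^{c\nu/2-2}$. This exponent changes sign at $c=c_*$.

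\section{Convergence analysis}\label{sec:upper}

Assumption~\ref{ass} is in force throughout this section.

\subsection{Preliminaries}

For $k\ge1$, the vector $h'(x_k)=s_{k-1}/\lambda_{k-1}-\nabla f(x_{k-1})$ belongs to $\partial h(x_k)$. Put
\[
v_k=\lambda_k\big(\nabla f(x_k)+h'(x_k)\big)\in\lambda_k\partial F(x_k),\qquad D_k=\|v_k\|^2,\qquad t_k=\la v_k,s_{k-1}\ra,
\]
and $d_k=[1-\theta_k]_+D_{k-1}$ for $k\ge2$. The first lemma collects standard estimates; compare \cite{mm24} and \cite[Sec.~3]{ye}.

\begin{lemma}\label{lem:basic}
For $k\ge1$ and $z\in\operatorname{dom}F$,
\begin{equation}\label{fejer}
\|x_{k+1}-z\|^2+2\lambda_k(F_k-F(z))\le\|x_k-z\|^2+D_k.
\end{equation}
In particular, $\|s_k\|^2\le D_k$. Moreover,
\begin{gather}
D_k\le(1-\theta_k^2)\|s_{k-1}\|^2+2\theta_kt_k,\qquad t_k\le\lambda_k(F_{k-1}-F_k),\label{onestep}\\
(\theta_k-1)\|s_{k-1}\|^2\le t_k\le\theta_k\|s_{k-1}\|^2.\label{trange}
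\end{gather}
\end{lemma}

\begin{proof}
We have $s_k=\lambda_k(\nabla f(x_k)+h'(x_{k+1}))$. The subgradient inequalities for $f$ at $x_k$ and for $h$ at $x_k$ and $x_{k+1}$ give $\la s_k,z-x_{k+1}\ra\le\lambda_k(F(z)-F_k)+\la v_k,s_k\ra$. Insert this into
\[
\|x_{k+1}-z\|^2=\|x_k-z\|^2-\|s_k\|^2+2\la s_k,z-x_{k+1}\ra
\]
and use $2\la v_k,s_k\ra-\|s_k\|^2\le D_k$ to obtain \eqref{fejer}. The choice $z=x_k$ gives $\|s_k\|^2\le D_k$.

Next, $v_k-\theta_ks_{k-1}=\lambda_k(\nabla f(x_k)-\nabla f(x_{k-1}))$. This vector has norm at most $\|s_{k-1}\|$ by \eqref{rule}, and its inner product with $s_{k-1}$ is nonpositive by convexity. This proves \eqref{trange} and the first part of \eqref{onestep}. The second part is the subgradient inequality for $F$ at $x_k$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $1\le j\le K$ and $0\le\epsilon\le1/4$, and suppose that $\theta_k\le1+\epsilon$ for $j<k\le K$. Let $\bar F\le\min_{j\le k\le K}F_k$ and $u_k=\lambda_k(F_k-\bar F)$. Then
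\begin{equation}\label{sum1}
\sum_{k=j}^KD_k\le Z+4\epsilon\sum_{k=j}^Ku_k,\qquad\text{where } Z=D_j+4u_j+6\sum_{k=j+1}^Kd_k.
\end{equation}
If $\bar F=F_*$, then also
\begin{equation}\label{sum2}
\sum_{k=j}^K(u_k+D_k)\le2\|x_j-x_*\|^2+3Z.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{trange}, $t_k+d_k\ge0$. Hence \eqref{onestep} gives
\[
D_k\le2d_k+4(t_k+d_k)\le6d_k+4(\theta_ku_{k-1}-u_k).
\]
Summing proves \eqref{sum1}. For $\bar F=F_*$, \eqref{fejer} gives $2\sum u_k\le\|x_j-x_*\|^2+\sum D_k$. Together with \eqref{sum1}, this yields $\sum u_k\le\|x_j-x_*\|^2+Z$ and then \eqref{sum2}.
\end{proof}

It therefore suffices to control the terms $d_k$, which arise only when the step size is reduced. For this purpose we introduce, for $u,D\ge0$, the Lyapunov function
\[
\CV(u,D)=\max\Big\{D+\frac u8,\ \frac{4u}3,\ \min\Big\{2u,\frac{15D+u}8\Big\}\Big\}.
\]
It is positively homogeneous and nondecreasing in each argument. It satisfies $\CV(0,D)=D$ and $\max\{u,D\}\le\CV(u,D)\le2(u+D)$.

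\begin{lemma}[cost of a step size reduction]\label{lem:bellman}
Let $u,D\ge0$, $\theta>0$ and $-[1-\theta]_+D\le t\le\theta\min\{u,D\}$. Put $u'=\theta u-t$ and $D'=[1-\theta^2]_+D+2\theta t$. Then $u',D'\ge0$ and
\[
\CV(u',D')\le\max\{\theta^2,\theta^{-\nu}\}\,\CV(u,D).
\]
\end{lemma}

\begin{proof}
Nonnegativity is immediate. If $\theta>1$, then $\CV(u',D')\le\theta^2\CV(u-t/\theta,2t/\theta)$, so the claim follows from the case $\theta=1$. Assume now that $\theta\le1$ and, by homogeneity, that $\CV(u,D)=1$. Then $D+u/8\le1$, and one of two cases holds:
\[
\text{(a) } u\le\tfrac12;\qquad\qquad\text{(b) } \tfrac12<u\le\tfrac34,\quad 15D+u\le8,\quad D\le\tfrac12.
\]
We shall use
\[
u'\le\theta u+(1-\theta)D\le1,\qquad D'+2\theta u'=(1-\theta^2)D+2\theta^2u.
\]
Let $\chi(\theta)=2\theta^\nu/(1+2\theta)$. The definition of $\nu$ says that $(1-\theta^2)\chi(\theta)\le1$. Since $\nu>0.21$, we have $4^{-\nu}\le3/4$ and $30^{-\nu}\le1/2$. Since $\nu<1/3$, the function $\chi$ decreases on $[1/4,1]$, so $\chi\le1$ there. We show that each of the three terms of $\CV(u',D')$ is at most $\theta^{-\nu}$.

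\emph{First term.} We have $D'+u'/8=(1-\theta^2)D+\theta u/8+(2\theta-1/8)t$. If $\theta<1/16$, the lower bound on $t$ shows that this is at most $9/8\le\theta^{-\nu}$. Let $\theta\ge1/16$. In case (a), $t\le\theta u$ gives the bound $(1-\theta^2)D+2\theta^2u\le1$. In case (b), $t\le\theta D$ gives the bound $(1+\theta^2-\theta/8)D+\theta u/8\le(15D+u)/8\le1$.

\emph{Second term.} We need $\theta^\nu u'\le3/4$. This is clear in case (b). In case (a) we have $u'\le1-\theta/2$, which settles $\theta\le1/4$ and $\theta\ge1/2$. For $1/4\le\theta\le1/2$, the bound $\chi\le1$ gives $\theta^\nu u'\le(1/2+\theta)(1-\theta/2)\le3/4$.

\emph{Third term.} If $\theta\le1/30$, then $2u'\le2\le\theta^{-\nu}$. Otherwise, bound the minimum by the convex combination that gives weight $16/(15(1+2\theta))$ to its second entry. This yields
\[
\theta^\nu\min\Big\{2u',\frac{15D'+u'}8\Big\}\le\chi(\theta)(D'+2\theta u')=\chi(\theta)\big((1-\theta^2)D+2\theta^2u\big).
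\]
For $\theta\le1/4$, the right-hand side is at most $D+u/8\le1$, because $\theta^2\chi(\theta)$ is increasing. For $\theta\ge1/4$, it is at most $\chi(\theta)\le1$ in case (a), and at most $(1+2\theta^2)/(1+2\theta)\le1$ in case (b).
\end{proof}

\begin{lemma}\label{lem:V}
Fix $j\ge1$ and a number $\bar F_j\le F_j$. Let $\bar F_k=\min\{\bar F_{k-1},F_k\}$ for $k>j$, and $V_k=\CV(\lambda_k(F_k-\bar F_k),D_k)$ for $k\ge j$. Then, for $k>j$,
\begin{equation}\label{Vstep}
V_k\le\max\{\theta_k^2,\theta_k^{-\nu}\}V_{k-1}+2\theta_k\lambda_k(\bar F_{k-1}-\bar F_k).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:bellman} with $\theta=\theta_k$, $u=\lambda_{k-1}(F_{k-1}-\bar F_{k-1})$, $D=\|s_{k-1}\|^2\le D_{k-1}$ and $t=\min\{t_k,\theta_ku\}$. This is permitted by \eqref{trange}. By \eqref{onestep}, $t_k\le\theta_ku-\lambda_k(F_k-\bar F_{k-1})$.

If $F_k\ge\bar F_{k-1}$, then $t=t_k$ and $V_k\le\CV(u',D')$. Otherwise $t_k\le t+\lambda_k(\bar F_{k-1}-\bar F_k)$, so $V_k=D_k\le D'+2\theta_k\lambda_k(\bar F_{k-1}-\bar F_k)$. Both cases give \eqref{Vstep}.
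\end{proof}

\subsection{Convergence analysis for non-summable growth}

The main estimate is the following. Its second step uses earlier iterates as comparison points in \eqref{fejer}, a device familiar from last-iterate analyses of subgradient methods \cite{shamir}.

\begin{lemma}[polynomial decay of $D_k$]\label{lem:decay}
If $\limsup_kk\rho_k<c_*$, then $D_k=\CO(k^{-p})$ for some $p>0$, and $\sum_kd_k<\infty$.
\end{lemma}

\begin{proof}
Choose $c\in(0,c_*)$ with $\rho_{k-1}\le c/k$ for all large $k$, and fix $p\in(0,2-\nu c/2)$. Constants in this proof may depend on the run, but not on the index $K$ chosen below. We have $\lambda_k\le\lambda_0\Gamma_k\le Ck^{c/2}$, so \eqref{totaldrop} gives
\begin{equation}\label{logdrop}
\sum_{i=1}^k[1-\theta_i]_+\le\sum_{i=1}^k[\ln(1/\theta_i)]_+\le C_0\ln k,\qquad k\ge2.
\end{equation}
Grouping indices dyadically shows that $\sum_k[1-\theta_k]_+k^{-p}<\infty$. Since $\lambda_k\ge\underline\lambda$, it is enough to prove that $k^p\lambda_k^\nu D_k$ is bounded.

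Suppose it is not. Then there are arbitrarily large $K$ such that
\[
Q:=K^p\lambda_K^\nu D_K=\max_{1\le k\le K}k^p\lambda_k^\nu D_k\ge1.
\]
For such $K$ we have $\sum_{k\le K}d_k\le CQ$. Thus \eqref{sum2}, started at a fixed index beyond which $\theta_k\le5/4$, gives
\begin{equation}\label{UQ}
\sum_{k=1}^K\lambda_k(F_k-F_*)\le CQ.
\end{equation}
Put $M=\lambda_K^\nu D_K=QK^{-p}$, $k_1=\lceil K/2\rceil$ and $\epsilon=c/K$. For $k_1\le j\le k\le K$,
\begin{equation}\label{window}
\theta_k\le1+\epsilon,\qquad\lambda_k\le e^{\epsilon(k-j)}\lambda_j\le C\lambda_j,\qquad\lambda_k^\nu D_k\le4M.
\end{equation}
Let $r=\lceil\ln^3K\rceil$ and $\bar r=r\lceil12C_0\ln K\rceil$. We take $K$ so large that $\bar r\le K/8$ and $\epsilon\le1/4$.

\emph{Step 1: every $j\in[K-\bar r,K]$ satisfies}
\begin{equation}\label{step1}
M\le C\bar r\lambda_j^\nu D_j.
\end{equation}
Let $Y=\bar r\lambda_j^\nu D_j$ and $H_k=F_j-\min_{j\le i\le k}F_i$. By \eqref{fejer} with $z=x_j$ and by \eqref{window},
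\[
\max_{j\le i\le k}\|x_i-x_j\|^2\le C\bar r\big(\lambda_jH_k+M\lambda_k^{-\nu}\big),\qquad j\le k\le K.
\]
The subgradient inequality at $x_j$ gives $\lambda_jH_k\le\sqrt{D_j}\max_{j\le i\le k}\|x_i-x_j\|$. Solving the resulting quadratic inequality for $\lambda_jH_k$, we obtain
\begin{equation}\label{Hbound}
\lambda_j^{1+\nu}H_k\le C\big(Y+\sqrt{YM}\big)(\lambda_j/\lambda_k)^{\nu/2}.
\end{equation}
Now use Lemma~\ref{lem:V} with $\bar F_j=F_j$, so that $V_j=D_j$. Multiplying \eqref{Vstep} by $\lambda_k^\nu$ gives
\[
\lambda_k^\nu V_k\le(1+\epsilon)^3\lambda_{k-1}^\nu V_{k-1}+3\lambda_k^{1+\nu}(H_k-H_{k-1}).
\]
Hence $M\le CY+C\sum_{k=j+1}^K\lambda_k^{1+\nu}(H_k-H_{k-1})$.

Group the terms of this sum by the integer $i$ with $2^i\le\lambda_j/\lambda_k<2^{i+1}$; here $i\ge-C$ by \eqref{window}. The increments in one group add up to at most the value of $H$ at the last index of that group. By \eqref{Hbound}, the group contributes at most $C2^{-i(1+\nu/2)}(Y+\sqrt{YM})$. Therefore $M\le C(Y+\sqrt{YM})$, which implies \eqref{step1}.

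\emph{Step 2: a block with small objective gaps.}
Divide $[K-\bar r,K]$ into blocks of $r$ steps. By \eqref{logdrop}, some block $[j_0,j_1]$ satisfies $\sum_{j_0<k\le j_1}[\ln(1/\theta_k)]_+\le1/12$. Let $m$ minimize $F_k$ over $k_1\le k\le j_1$, and put
\[
u_k=\lambda_k(F_k-F_m),\qquad I_j=\sum_{k=j}^{j_1}u_k,\qquad E=CM\lambda_{j_1}^{-\nu}\ln K.
\]
By \eqref{logdrop} and \eqref{window}, the constant can be chosen so that $E$ bounds $\sum_{k_1<k\le j_1}d_k$ and every $D_k$ with $k_1\le k\le j_1$. We claim that
\begin{equation}\label{step2}
I_{j_0}\le7E+Cr^2Q/K^2.
\end{equation}

Let $k_1\le j\le m$. Sum \eqref{fejer} over $j\le k<m$, once with $z=x_j$ and once with $z=x_m$, and average the two results. The distance terms cancel. Then add \eqref{fejer} with $z=x_m$, summed over $m\le k\le j_1$. The outcome is
\[
2I_j\le(F_j-F_m)\sum_{k=j}^{m-1}\lambda_k+\sum_{k=j}^{j_1}D_k.
\]
With $i=m-j$, \eqref{sum1} and \eqref{window} turn this into
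\begin{equation}\label{HH}
(2-4\epsilon)I_j\le(i+4)e^{\epsilon i}u_j+7E.
\end{equation}
Taking $j=m$ gives $I_m\le7E$, which proves \eqref{step2} if $m\le j_0$.

Suppose that $m>j_0$. Since $u_j=I_j-I_{j+1}$, \eqref{HH} gives $I_{j+1}-7E\le(1-\kappa_i)(I_j-7E)$, where
\[
\kappa_i=\frac{(2-4\epsilon)e^{-\epsilon i}}{i+4}\in(0,1),\qquad\kappa_i\ge\frac2{i+4}-2\epsilon.
\]
Iterate over $k_1\le j<j_0$. The index $i$ then covers all integers in $(r,K/4]$, so the product of the factors $1-\kappa_i$ is at most $Cr^2/K^2$. As $I_{k_1}\le CQ$ by \eqref{UQ}, \eqref{step2} follows.

\emph{Step 3: a short step in that block.}
For $j_0<k\le j_1$ we have $6d_k\le D_{k-1}/2$. Hence \eqref{sum1} gives
\begin{equation}\label{calm}
\sum_{k=j}^{j_1}D_k\le2D_j+8u_j+8\epsilon I_{j_0},\qquad j_0\le j\le j_1.
\end{equation}
The case $j=j_0$ shows that $\sum_{k=j_0}^{j_1}(u_k+D_k)\le C(E+I_{j_0})$. So some index in the first half of the block has $u_k+D_k\le C(E+I_{j_0})/r$. Applying \eqref{calm} from that index, and using $\epsilon\le C/r$, we find $j\in[j_0,j_1]$ with $D_j\le C(E+I_{j_0})/r^2$.

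For this $j$ we have $\lambda_j\le e^{1/12}\lambda_{j_1}$ and $\lambda_j\le CK^{c/2}$. Combining \eqref{step1} and \eqref{step2} and dividing by $M$, we get
\[
1\le C\bar r\Big(\frac{\ln K}{r^2}+K^{p+\nu c/2-2}\Big).
\]
The right-hand side tends to zero as $K\to\infty$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:conv}
Suppose that Assumption~\ref{ass} holds and $\limsup_kk\rho_k<c_*$. For every $x_0$ and $\lambda_0>0$, Algorithm~\ref{alg} satisfies
\[
\sum_{k\ge1}\big(\lambda_k(F_k-F_*)+\|x_{k+1}-x_k\|^2\big)<\infty,
\]
and $\{x_k\}$ converges to a minimizer of $F$. In particular, $F_k\to F_*$, the gradient mapping $s_k/\lambda_k$ tends to zero, and $\min_{1\le i\le k}F_i-F_*=o(1/k)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:decay} and \eqref{sum2} give $\sum_k(\lambda_k(F_k-F_*)+D_k)<\infty$. Since $\|s_k\|^2\le D_k$ and $\lambda_k\ge\underline\lambda$, this proves every claim except the convergence of $\{x_k\}$. By \eqref{fejer} and $\sum_k D_k<\infty$, the sequence $\|x_k-z\|$ converges for every minimizer $z$. Thus $\{x_k\}$ has a cluster point, which is a minimizer by lower semicontinuity. Taking $z$ to be that point finishes the proof.
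\end{proof}

\subsection{Convergence analysis for summable growth}

\begin{theorem}\label{thm:upper}
For every $\beta>\nu$ there are constants $\bar\rho>0$ and $C$, depending only on $\beta$, with the following property. If Assumption~\ref{ass} holds, $\lambda_0=1/L$, $\sup_k\rho_k\le\bar\rho$ and $P=\sum_k\rho_k<\infty$, then
\[
\min_{1\le i\le k}F_i-F_*\le Ce^{\beta P/2}\,\frac{L\|x_0-x_*\|^2}{k},\qquad k\ge1.
\]
\end{theorem}

\begin{proof}
We may assume that $\beta\le1$. We take $\bar\rho\le1/2$, so that $\theta_k\le5/4$. Let $R=\|x_0-x_*\|$, and define $V_k$ as in Lemma~\ref{lem:V} with $\bar F_1=F_*$. The proximal gradient map with step size $1/L$ is nonexpansive, so $\|x_1-x_*\|\le R$ and $\|s_0\|\le2R$. By \eqref{onestep} and \eqref{trange}, $D_1\le(1+\theta_1^2)\|s_0\|^2$. Also $\lambda_1(F_1-F_*)\le\sqrt{D_1}R$. Hence $V_1\le CR^2$.

Let $\Delta_k=\prod_{i=2}^k\max\{1,1/\theta_i\}$ and $Q_k=\max_{1\le i\le k}V_i/\Delta_i^\beta$. By \eqref{totaldrop}, $\Delta_k\le e^{P/2}$. Since $\beta[1-\theta_i]_+\Delta_{i-1}^\beta\le\Delta_i^\beta-\Delta_{i-1}^\beta$, we have $\sum_{i\le k}d_i\le Q_k\Delta_k^\beta/\beta$. So \eqref{sum2} gives an absolute constant $C_1$ with
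\begin{equation}\label{sumV}
\sum_{i=1}^kV_i\le C_1\big(R^2+Q_k\Delta_k^\beta\big).
\end{equation}
Set $r=\lceil2e^2C_1\rceil$ and $\bar\rho=\min\{1/2,(\beta-\nu)/r\}$. By \eqref{Vstep},
\begin{equation}\label{Vwin}
V_k\le e^{\beta-\nu}(\Delta_k/\Delta_j)^\nu V_j,\qquad\max\{1,k-r\}\le j\le k.
\end{equation}

Consider any $k$ with $V_k=Q_k\Delta_k^\beta>0$. If $k\le r$, then \eqref{Vwin} gives $Q_k\le eV_1$. If $k>r$, then \eqref{Vwin} and $V_{k-r}\le Q_k\Delta_{k-r}^\beta$ give $\Delta_k\le e\Delta_{k-r}$. Using \eqref{Vwin} again, we get $V_j\ge V_k/e^2$ for $k-r\le j\le k$. Now \eqref{sumV} yields $2C_1V_k\le C_1(R^2+V_k)$, so $Q_k\le V_k\le R^2$.

Therefore $\sup_kQ_k\le CR^2$. The theorem follows from \eqref{sumV}, because $V_i\ge(F_i-F_*)/L$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $h\equiv0$. We first prescribe a trajectory and then construct a function that produces it.

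\subsection{Preliminaries}

Consider a family of triples $(x_k,\ell_k,\omega_k)$, each consisting of a point, an affine function and a weight $\omega_k\ge0$. We always adjoin the triple $(0,0,0)$. The family is \emph{$\delta$-separated} if $\delta\|\nabla\ell_k\|^2\le\omega_k$ for all $k$ and
\begin{equation}\label{sep}
\ell_j(x_j)-\ell_k(x_j)\ge\delta\max\{\omega_j,\omega_k\}\qquad\text{whenever }\ell_j\ne\ell_k.
\end{equation}
For $\ell_k\neq0$, this includes $\ell_k(x_k)\ge\delta\omega_k$ and $\ell_k(0)\le-\delta\omega_k$. The next lemma is a case of smooth convex interpolation \cite{taylor,azagra}. We include its short proof.

\begin{lemma}\label{lem:interp}
For every $\delta$-separated family there is a convex $(2/\delta^2)$-smooth function $f$ with $f(x_k)=\ell_k(x_k)$ and $\nabla f(x_k)=\nabla\ell_k$ for all $k$. It satisfies $\min f=f(0)=0$.
\end{lemma}

\begin{proof}
Let $L=2/\delta^2$ and $g_k=\nabla\ell_k$. Separation implies $\ell_j(x_j)-\ell_k(x_j)\ge\|g_j-g_k\|^2/(2L)$. This says that the supremum $\Psi=\sup_k\{\ell_k+\|g_k\|^2/(2L)\}$ is attained by the index $j$ at the point $x_j-g_j/L$. Hence $\mathrm{prox}_{\Psi/L}(x_j)=x_j-g_j/L$. The Moreau envelope $f(x)=\min_y\{\Psi(y)+\frac L2\|y-x\|^2\}$ therefore has the stated values and gradients.
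\end{proof}

Suppose that the points also satisfy $s_k=x_k-x_{k+1}=\lambda_k\nabla\ell_k\ne0$. They are then the iterates of Algorithm~\ref{alg} on $f$, provided that each $k\ge1$ satisfies one of the following conditions:
\begin{align}
&0<\theta_k\le1\quad\text{and}\quad\|s_k-\theta_ks_{k-1}\|=\|s_{k-1}\|;\label{typeA}\\
&\ell_k=\ell_{k-1}\quad\text{and}\quad\theta_k=\sqrt{1+\rho_{k-1}}.\label{typeB}
\end{align}
Indeed, \eqref{typeA} means $\lambda_k=1/L_k\le\lambda_{k-1}$, and \eqref{typeB} gives $L_k=0$. Note that \eqref{typeA} does not involve $\{\rho_k\}$. By the intermediate value theorem,
\begin{equation}\label{root}
\la s,s'\ra\le0,\ \ \|s'\|<\|s\|\quad\Longrightarrow\quad\|s'-\theta s\|=\|s\|\ \text{ for some }\theta\in\big[1-\|s'\|/\|s\|,\,1\big].
\end{equation}

\subsection{A self-similar trajectory}

We now construct a trajectory on which Lemma~\ref{lem:bellman} is nearly tight. Self-similar trajectories have been used in counterexamples for quasi-Newton methods \cite{dai}, and describing a trajectory by its inner products is standard in performance estimation \cite{taylor}. The difficulty here is that Lemma~\ref{lem:bellman} compares only consecutive iterates, whereas convexity constrains all pairs.

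Write $\Phi=\Phi(\vartheta)$. Fix $\beta<\nu$ so close to $\nu$ that $q:=\vartheta^{-\beta/2}\ge1.263$. Then $q<\sqrt\Phi<1.2644$. Put
\[
\mu=q^2/\vartheta,\qquad A_0=7925\,\Phi/q,\qquad W_0=7925\,(2-\Phi)/q.
\]
By Proposition~\ref{prop:nu},
\begin{equation}\label{AW}
A_0>7925q>10009,\qquad W_0/q>7925(2/\Phi-1)>1989,\qquad W_0>2512.
\end{equation}
From now on, constants may depend on $\beta$.

We work in the space $\BR^{4\times n_0}$ of matrices with the Frobenius inner product, where $n_0\ge10$ will be chosen large. Let $J$ shift the columns cyclically one place to the right. Define
\[
a_0=\begin{pmatrix}44&-68&31&16&-10\\0&32&-32&6&2\\a'&0&0&0&0\end{pmatrix},\qquad
w_0=\begin{pmatrix}-10&7&2&11&3\\37&-3&-23&-2&16\\w'&0&0&0&0\end{pmatrix},
\]
padded with zero columns. The last line of each matrix stands for two rows. The column vectors $a',w'\in\BR^2$ are chosen with
\[
\|a'\|^2=A_0-9965,\qquad\|w'\|^2=W_0-2450,\qquad\la a',w'\ra=48.
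\]
They exist by \eqref{AW}, since $44\cdot62>48^2$. Then $\|a_0\|^2=A_0$, $\|w_0\|^2=W_0$ and $\la a_0,w_0\ra=0$. The remaining inner products are listed in Table~\ref{tab:gram}.

\begin{table}[ht]
\centering
\caption{Inner products of shifts. All four vanish for $5\le m\le n_0-5$.}\label{tab:gram}
\begin{tabular}{lrrrr}
\toprule
$m$&1&2&3&4\\
\midrule
$A_m=\la a_0,J^ma_0\ra$&$-5968$&$94$&$1448$&$-440$\\
$W_m=\la w_0,J^mw_0\ra$&$-29$&$-1150$&$-211$&$562$\\
$X_m=\la a_0,J^mw_0\ra$&$1957$&$-1466$&$-14$&$174$\\
$X_{-m}=\la a_0,J^{-m}w_0\ra$&$-15$&$-1143$&$792$&$132$\\
\bottomrule
\end{tabular}
\end{table}

For $i\in\mathbb Z$ let
\[
a_i=(qJ)^ia_0,\quad w_i=(qJ)^iw_0,\quad b_i=w_i-a_i,\quad y_i=-\sum_{l<i}w_l,\quad z_i=y_i-b_i=y_{i+1}+a_i.
\]
The trajectory is $\dots,y_i,z_i,y_{i+1},\dots$. At $y_i$ the step is $b_i$ and the step size is $\vartheta^i$. At $z_i$ the step is $a_i$ and the step size is $\vartheta^{i+1}$. We have
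\[
\|b_0\|^2=2\cdot7925/q=2A_0/\Phi,\qquad\la a_0,b_0\ra=-A_0,\qquad\la a_0,b_1\ra=q(X_1-A_1)=7925q.
\]
It follows that $\|a_0-\vartheta b_0\|=\|b_0\|$ and $\|b_1-a_0\|=\|a_0\|$. Thus \eqref{typeA} holds at every point of the trajectory.

To $y_i$ and $z_i$ we attach the weight $\mu^i$ and, respectively, the affine functions
\[
\ell_i^y(x)=\mu^i\upsilon+\vartheta^{-i}\la b_i,x-y_i\ra,\qquad\ell_i^z(x)=\vartheta^{-i-1}\la a_i,x-y_i\ra.
\]
Their values at their own points are $\mu^i\upsilon$ and $\mu^iA_0/\vartheta$.

\begin{lemma}\label{lem:orbit}
There are $\upsilon,\delta>0$ and $n_0$ such that these triples, for all $i\in\mathbb Z$, together with $(0,0,0)$ satisfy \eqref{sep}.
\end{lemma}

\begin{proof}
Applying $qJ$ to the points and raising all indices by one multiplies all values and weights by $\mu$. So it suffices to test $\ell_0^z=\sa/\vartheta$ and $\ell^y_0=\upsilon+\sbb$ at the other points, where $\sa(x)=\la a_0,x-y_0\ra$ and $\sbb(x)=\la b_0,x-y_0\ra$.

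First, $\sa(y_0)=\sa(y_1)=0$, $\sbb(y_1)=-W_0$ and $\sbb(z_0)=-\|b_0\|^2$. For $1\le m\le n_0-5$,
\begin{align*}
\sa(y_{m+1})&=\sa(y_m)-q^mX_m, & \sbb(y_{m+1})&=\sbb(y_m)-q^m(W_m-X_m),\\
\sa(y_{-m})&=\sa(y_{1-m})+q^{-m}X_{-m}, & \sbb(y_{-m})&=\sbb(y_{1-m})+q^{-m}(W_m-X_{-m}),\\
\sa(z_{-m})&=\sa(y_{1-m})+q^{-m}A_m, & \sbb(z_{-m})&=\sbb(y_{1-m})+q^{-m}(X_m-A_m).
\end{align*}
Using Table~\ref{tab:gram}, \eqref{AW} and $1.263\le q\le1.2644$, we obtain the following upper bounds:
\[
\begin{array}{l|rrrr}
m&1&2&3&4\\\hline
q^{-m}\sa(y_{m+1})&-1957&-81&-50&-213\\
q^{-m}\sbb(y_{m+1})&-3&-318&-54&-430\\
q^m\sa(y_{-m})&-15&-1161&-674&-719\\
q^m\sbb(y_{-m})&-14&-24&-1033&-874\\
q^m\sa(z_{-m})&-5968&76&-18&-1291\\
q^m\sbb(z_{-m})&7925&-1577&-1492&-690
\end{array}
\]
For $5\le m\le n_0-5$, the values of $\sa$ and $\sbb$ at $y_{m+1}$ equal those at $y_5$, and the values at $y_{-m}$ and $z_{-m}$ equal those at $y_{-4}$.

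Only two entries are positive. Since $76<\vartheta^2A_0/q^2$ and $7925q<A_0$, they still give
\[
\sa(z_{-2})/\vartheta<\ell^z_{-2}(z_{-2}),\qquad\sbb(z_{-1})<\ell^z_{-1}(z_{-1}).
\]
Finally, for $1\le m\le n_0-5$ we have $\sa(z_m)\le q^mA_m$ and $\sbb(z_m)\le q^m(X_{-m}-A_m)$. Both are at most $0.6A_0q^m$.

Hence, for sufficiently small $\upsilon>0$, \eqref{sep} holds for $\ell^y_0$ and $\ell^z_0$ at all points with index $|i|\le n_0-5$. Neither $\upsilon$ nor the resulting $\delta$ depends on $n_0$.

We now choose $n_0$. We have $\|y_i\|,\|z_i\|\le Cq^i$ with $C$ independent of $n_0$. The origin and the points with $i<5-n_0$ therefore lie within $Cq^{-n_0}$ of $y_{5-n_0}$, where both affine functions take fixed negative values. At points with $i>n_0-5$, both functions are $\CO(q^i)$, which is negligible compared with $\upsilon\mu^i$. So a sufficiently large $n_0$ gives \eqref{sep} at all points, after $\delta$ is decreased.
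\end{proof}

\subsection{Entering and leaving the trajectory}

We enlarge the space by three orthonormal vectors $e_1,e_2,e_3$, so that its dimension is $n=4n_0+3$. The first task is to stop the trajectory at $z_0$.

\begin{lemma}[exit]\label{lem:exit}
Let $t\in\{0,\|z_0\|/2\}$. There is a point $p$ orthogonal to $e_1$ and $e_3$ for which the path
\begin{equation}\label{path}
\dots,\ y_{-1},\ z_{-1},\ y_0,\ z_0,\ p,\ te_3
\end{equation}
has the following properties, after new step sizes and new affine functions of weight $1$ are assigned to $z_0$ and $p$.
\begin{enumerate}
\item[(i)] Condition \eqref{typeA} holds at every point up to $p$, and these points form a $\delta$-separated family for some $\delta>0$.
\item[(ii)] All their affine functions are constant along $e_1$ and nonincreasing along $e_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\ell_0^y(0)$ and $\ell_0^z(0)$ are negative, $y_0$ has positive inner product with $a_0$, $b_0$ and $w_0$. Thus $q^2\|y_0\|^2=\|y_0-w_0\|^2\le\|y_0\|^2+W_0$. As $W_0\le0.21\|b_0\|^2$, this gives $\|y_0\|^2\le0.36\|b_0\|^2$. Also $\la a_0,y_1\ra=\la a_0,y_0\ra>0$. Consequently,
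\[
\|y_1\|^2\le\|z_0\|^2\le\|y_0\|^2+\|b_0\|^2<\tfrac32\|b_0\|^2.
\]
In particular, every point before $z_0$ has norm at most $\|z_0\|/q$.

For small $\theta>0$, define $R>0$ by $\|\frac23z_0-\theta b_0\|^2+R^2=\|b_0\|^2$. As $\theta\to0$, $R^2$ tends to a limit greater than $\frac29\|z_0\|^2$. Let
\[
p=\tfrac13z_0+Re_2,\qquad s'=z_0-p,\qquad s''=p-te_3.
\]
Then \eqref{typeA} holds at $z_0$ with step size $\theta$. Moreover, $\|s''\|<\|s'\|$ and $\la s',s''\ra=\frac29\|z_0\|^2-R^2<0$. By \eqref{root}, \eqref{typeA} holds at $p$ with some step size $\eta\in(0,\theta]$.

Let $x$ be the origin or a point before $z_0$. Then
\[
\la s',x-z_0\ra\le-\tfrac23(1-1/q)\|z_0\|^2,\qquad\la s'',x-p\ra\le\tfrac29\|z_0\|^2-R^2.
\]
The second bound also holds for $x=z_0$, and $\la s',p-z_0\ra=-\|s'\|^2$. All these quantities are at most $-2u$, for some $u>0$ independent of small $\theta$. Attach to $z_0$ and $p$ the functions
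\[
\big(u+\la s',x-z_0\ra\big)/\theta\qquad\text{and}\qquad\big(u+\la s'',x-p\ra\big)/\eta.
\]
Each is at least $u/\theta$ at its own point and at most $-u/\theta$ at all the others. The functions attached to earlier points are bounded above at $z_0$ and $p$, uniformly in $\theta$. So \eqref{sep} holds once $\theta$ is small.

Finally, the gradients of $\ell_i^y$ and $\ell_i^z$ have squared norm at most $C(q/\vartheta)^{2i}\le C\mu^i$ for $i\le0$. This proves (i), and (ii) is clear from the formulas.
\end{proof}

We keep the notation $\eta$ for the step size at $p$. The next lemma shows how to enter the path \eqref{path} after a phase in which the step size grows freely.

\begin{lemma}[entry]\label{lem:entry}
There are constants $T,\delta>0$, $\zeta\in[1/2,1]$ and a continuous function $\sigma:[0,1/2]\to(T,\infty)$ with the following property. Let $m\ge0$ be an integer, $\eta_m=\vartheta^{-m}/\zeta$ and $\theta\in[\vartheta/4,1/2]$. Consider a finite sequence of points, called an \emph{episode}, that consists of:
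\begin{enumerate}
\item[(i)] points on the positive $e_1$-axis, with steps in the direction of the origin that share one gradient, the last step having length $\sigma(\theta)q^{-m}$ and step size $\eta_m/\theta$;
\item[(ii)] the point $-Tq^{-m}e_1$ reached by that step, with step size $\eta_m$;
\item[(iii)] the path \eqref{path} from $y_{-m}$ to $p$.
\end{enumerate}
Then \eqref{typeA} holds throughout (ii) and (iii). One can attach an affine function $\ell^{\rm a}$ to the points in (i) and an affine function $\ell^{\rm e}$ to the point in (ii), both of weight $\mu^{-m}$, so that the episode is $\delta$-separated. Both functions $\ell\in\{\ell^{\rm a},\ell^{\rm e}\}$ satisfy
\begin{equation}\label{local}
\|\nabla\ell\|\le Cq^m\mu^{-m},\qquad\ell(x)\le\tfrac12\ell_x(x)-\delta\mu^{-m}.
\end{equation}
Here $x$ is the origin or any point of \eqref{path} up to $p$, including those before $y_{-m}$, and $\ell_x$ is its affine function.
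\end{lemma}

\begin{proof}
Let $T\ge2\|b_0\|$. The step in (ii) is $s=-y_{-m}-Tq^{-m}e_1$. Since $\la b_0,y_0\ra>0$, \eqref{root} gives $\zeta\in[1/2,1]$, independent of $m$, with $\|b_{-m}-\zeta s\|=\|s\|$. This is \eqref{typeA} at $y_{-m}$.

Let $\sigma(\theta)$ be the positive root of $(T+\theta\sigma)^2+\|y_0\|^2=\sigma^2$. This equation is \eqref{typeA} at the point in (ii). The root is continuous in $\theta$, and $\sigma(\theta)-T\ge\sigma(0)-T=:2\sigma_0>0$. Define
\[
\ell^{\rm a}(x)=\frac{\theta\sigma(\theta)q^{-m}}{\eta_m}\big(\la e_1,x\ra-\sigma_0q^{-m}\big),\qquad
\ell^{\rm e}(x)=\frac{q^{-2m}+\la s,x+Tq^{-m}e_1\ra}{\eta_m}.
\]
Their gradients produce the prescribed steps and have norm at most $Cq^m\mu^{-m}\le C\mu^{-m/2}$.

The function $\ell^{\rm a}$ is at least $\mu^{-m}/C$ at the points in (i), and at most $-\mu^{-m}/C$ wherever $\la e_1,x\ra\le0$. The function $\ell^{\rm e}$ equals $\zeta\mu^{-m}$ at its own point and decreases along $e_1$. For $x\perp e_1$,
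\[
\ell^{\rm e}(x)=\zeta\mu^{-m}\big(1-T^2-q^{2m}\la y_{-m},x\ra\big).
\]
If $x$ is a point of the path with weight $\mu^i$, then $\|x\|\le Cq^i$ and $\ell_x(x)\ge\mu^i/C$. Because $\mu>q$,
\[
q^{2m}|\la y_{-m},x\ra|\le Cq^{i+m}\le\tfrac12\mu^m\ell_x(x)+C',
\]
with $C'$ independent of $i$, $m$ and $T$. Choosing $T^2\ge C'+3$ proves \eqref{local}.

Finally, at the points in (i) and (ii), each affine function of the path takes the same value as at the origin. This verifies all remaining cases of \eqref{sep}.
\end{proof}

\subsection{Failure above the threshold}

\begin{theorem}\label{thm:fail}
Let $\{\rho_k\}$ be a nonnegative sequence with
\begin{equation}\label{super}
\limsup_{k\to\infty}\frac1{\ln k}\sum_{i<k}\ln(1+\rho_i)>c_*.
\end{equation}
This holds, in particular, if $\liminf_kk\rho_k>c_*$. Then there is a dimension $n$, depending only on the left-hand side of \eqref{super}, with the following property. For all $L,\lambda_0>0$ there are a convex $L$-smooth $f:\BR^n\to\BR$ with a minimizer and a point $x_0$ such that the iterates of Algorithm~\ref{alg} with $h\equiv0$ are bounded, do not converge, and satisfy
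\[
\limsup_{k\to\infty}f(x_k)>\min f,\qquad\limsup_{k\to\infty}\|\nabla f(x_k)\|>0.
\]
\end{theorem}

\begin{proof}
Take $\beta<\nu$ so close to $\nu$ that $4/\beta$ is less than the left-hand side of \eqref{super}. Then
\begin{equation}\label{subseq}
\liminf_{k\to\infty}k\,\Gamma_k^{-\beta/2}=0.
\end{equation}
We use $t=0$, so an episode starts on the $e_1$-axis and its last step returns to that axis. We concatenate infinitely many episodes, translating each along $e_1$ so that it starts where the previous one ends.

\emph{Step 1: one episode.} Suppose that the previous episode has led to the index $k_0$, so that $s_{k_0-1}=p$ and $\lambda_{k_0-1}=\eta$. Let part (i) of the new episode occupy the indices $k_0,\dots,K$, and let it obey \eqref{typeB} for $k_0<k\le K$. We take $K$ large along the subsequence in \eqref{subseq}.

Put $\Lambda=\eta\Gamma_K/\Gamma_{k_0}$, and choose $m\ge0$ with $\vartheta\Lambda/4<\eta_m\le\Lambda/4$. The first step has length $\tau(\theta)=\sigma(\theta)q^{-m}\Gamma_{k_0}/\Gamma_K$ and is orthogonal to $p$. So \eqref{typeA} holds at $k_0$ if $\lambda_{k_0}=\eta\sqrt{1-\tau(\theta)^2/\|p\|^2}$. The requirement $\lambda_K=\eta_m/\theta$ of Lemma~\ref{lem:entry} becomes
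\[
\theta\Lambda\sqrt{1-\tau(\theta)^2/\|p\|^2}=\eta_m.
\]
For large $K$, the square root lies in $[1/2,1]$ for all $\theta\in[\vartheta/4,1/2]$. By continuity, the equation has a solution in that interval. For the first episode we take $k_0=0$, replace $\eta$ by $\lambda_0$, and replace the square root by $1$.

The total distance travelled along $e_1$ during the episode is at most
\[
C(K+1)q^{-m}\le C(K+1)\Lambda^{-\beta/2}.
\]
By \eqref{subseq}, we can make this distance as small, and $m$ as large, as we wish.

\emph{Step 2: concatenation.} Fix a small $\epsilon\in(0,1)$. Let $m_j$ and $S_j$ denote the value of $m$ and the distance travelled along $e_1$ in episode $j\ge1$. Choose the episodes successively so that $S_1\le1$ and
\[
m_{j+1}>m_j,\qquad S_{j+1}\le\epsilon2^{-j}q^{-m_j},\qquad(q/\mu)^{m_{j+1}}\le\epsilon\mu^{-m_j}.
\]
The $e_1$-coordinates then converge, and we translate the whole sequence so that their limit is zero. All points are bounded by a constant independent of $\epsilon$.

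We check that the whole family is separated. The affine functions of the path are unaffected by the translations. They satisfy \eqref{sep} at all points by Lemmas~\ref{lem:exit} and \ref{lem:entry}. It remains to consider a function $\ell\in\{\ell^{\rm a},\ell^{\rm e}\}$ of episode $j$ at points outside that episode.

In the coordinates of episode $j$, the true origin and every later point lie within $\epsilon q^{-m_j}$ of $0$ or of the corresponding point of \eqref{path}. Such a displacement changes $\ell$ by at most $C\epsilon\mu^{-m_j}$. For small $\epsilon$, \eqref{local} therefore gives \eqref{sep} at these points, with a constant independent of $j$. In particular, $\ell(0)<0$.

At a point of an earlier episode, it follows that $\ell\le C(q/\mu)^{m_j}\le C\epsilon\mu^{-m_{j-1}}$. Such a point has weight $\omega\ge\mu^{-m_{j-1}}$ and value at least $\delta\omega$. So \eqref{sep} holds there too, for small $\epsilon$.

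\emph{Step 3: conclusion.} Lemma~\ref{lem:interp} gives a convex $L_0$-smooth function $f$, where $L_0$ depends only on $\beta$. The constructed sequence is the run of Algorithm~\ref{alg} on $f$. Every episode visits a translate of $y_0$, where $f=\upsilon>0=\min f$ and $\nabla f=b_0\ne0$. Every episode also visits the $e_1$-axis, so the iterates do not converge.

To obtain prescribed values of $L$ and $\lambda_0$, carry out the construction with initial step size $\lambda_0L/L_0$ and then multiply $f$ by $L/L_0$.
\end{proof}

\subsection{The constant for summable growth}

A single episode shows that the exponent in Theorem~\ref{thm:upper} is optimal. The sequences used below satisfy $\sup_i\rho_i\le1/P$, so they meet the smallness condition of that theorem when $P$ is large.

\begin{theorem}\label{thm:lower}
For every $\beta<\nu$ there are $n$ and $P_0$ with the following property. Let $P\ge P_0$ and $N=\lceil P^2\rceil$. Let $\rho_i=P/N$ for $i<N$ and $\rho_i=0$ for $i\ge N$. For every $L>0$ and every sufficiently large $k$, there are a convex $L$-smooth $f:\BR^n\to\BR$ (depending on $P$ and $k$), a minimizer $x_*$ and a point $x_0\neq x_*$ such that Algorithm~\ref{alg} with $h\equiv0$ and $\lambda_0=1/L$ satisfies
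\[
\min_{0\le i\le k}f(x_i)-f(x_*)\ge e^{\beta P/2}\,\frac{L\|x_0-x_*\|^2}{k}.
\]
\end{theorem}

\begin{proof}
Use the construction with an exponent $\beta'\in(\beta,\nu)$ and with $t=\|z_0\|/2$. An episode then leads to $te_3$. From there, continue up to the index $k$ with the constant step $s_i=\frac t{2k}e_3$. By \eqref{root}, condition \eqref{typeA} holds at $te_3$ with a step size $\lambda\in[\eta/2,\eta]$. We keep this step size afterwards. To these final points attach the weight $1/k$ and the affine function
\[
\frac t{2k\lambda}\Big(\la e_3,x\ra-\frac t4\Big).
\]
This function is at least $t^2/(8k\lambda)$ at the final points, and it equals $-t^2/(8k\lambda)$ at the origin and at all earlier points. At the final points, every other affine function is at most its value at the origin. Hence the family is $\delta$-separated with $\delta$ depending only on $\beta'$. By scaling, it suffices to treat $L=2/\delta^2$.

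Let part (i) of the episode occupy the indices $0,\dots,N$, with $\lambda_i=\Gamma_i/L$. Since $\ln\Gamma_N\ge P/2-1/4$, for large $P$ there are $m\ge0$ and $\theta\in[\vartheta/4,1/2]$ with $\theta\lambda_N=\eta_m$. Condition \eqref{typeB} holds for $1\le i\le N$, and also after $te_3$, because $\rho_i=0$ for $i\ge N$. So the sequence is a run of Algorithm~\ref{alg}, with $x_*=0$ and
\[
\|x_0\|^2\le C(N+1)^2q^{-2m}\le CP^4e^{-\beta'P/2}.
\]
The objective values in the episode are at least $\delta\mu^{-m}$, independently of $k$. For all large $k$, therefore,
\[
\min_{0\le i\le k}f(x_i)\ge\frac{t^2}{8k\eta}\ge\frac{e^{\beta'P/2}}{CP^4}\cdot\frac{L\|x_0\|^2}k.
\]
Since $\beta'>\beta$, the claim follows for large $P$.
\end{proof}

\section{Conclusions}\label{sec:concl}

On convex problems with a globally Lipschitz gradient, AdaPGNC does not need a summable growth sequence. Its step size may be allowed to grow like $k^{c/2}$ for any $c<c_*$, and convergence can fail for any $c>c_*$. The same constant gives the exact exponential dependence of the $\CO(1/k)$ bound on $P$, when the $\rho_k$ are uniformly small and $\lambda_0=1/L$.

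Several questions remain. We have not decided the boundary case $\rho_k\sim c_*/k$, and we have not determined the threshold in a prescribed dimension. Theorem~\ref{thm:upper} does not cover sequences with large terms, such as those used in the experiments of \cite{ye}. Finally, our examples rely on the step $1/L_k$, so the short Barzilai--Borwein variant proposed in \cite{ye} may tolerate faster growth.

\end{document}
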